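\documentclass[twoside]{article}

\usepackage[USenglish]{babel}
\usepackage{amsmath,amssymb,amsthm,hyperref,cite}

\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dist}{dist}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}

\newtheorem{lmm}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{crl}{Corollary}

\begin{document}

\centerline{\bf EXCEEDING THE GUESSWORK OF THE HAAR ENSEMBLE}
\vspace*{0.035truein}
\centerline{\bf PURE-STATE DECOMPOSITIONS OF THE MAXIMALLY MIXED STATE}
\vspace*{0.3truein}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  The guesswork of a quantum ensemble is the least expected number of
  candidates that one must try, after a measurement, to find which
  state was prepared. We ask how large it can be for $N$ pure states
  that average to the maximally mixed state in dimension $d$. The Haar
  ensemble, which minimizes the accessible information under this
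  constraint, sets the benchmark $1/2+Nd/(4d-2)$. We show that, for
  every $d\ge2$, every $d$-design of $N$ equiprobable states exceeds
  the benchmark. Our main result is that it can be exceeded only barely
  and only with very many states: as $d$ grows, the largest excess per
  state is $2^{-\Theta(d)}$, and the least number of states that gives
  a positive excess is $2^{\Theta(d)}$. Both statements hold whether or
  not the states are required to be equiprobable. For equiprobable
  states whose number is superpolynomial and subexponential in $d$, the
  largest guesswork falls short of the benchmark by $N^{1/2+o(1)}$. For
  equiprobable qubit states, we place the largest excess per state
  between $0.0052$ and $0.0136$, and we prove that the tetrahedron is
  optimal among ensembles with at most four distinct states.
\end{abstract}

\section{Introduction}

A referee draws one of $N$ known quantum states and hands a single copy
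of it to a player. The player measures it, and then names candidates
one after another until the right one comes up. The expected number of
candidates named under the best strategy is the \textit{quantum
guesswork}~\cite{CCWF15,HKDW22}, which extends a classical notion of
Massey~\cite{Mas94}.

Earlier work takes the states as given. The guesswork is then the value
of a semidefinite program~\cite{CCWF15,HKDW22}. For equiprobable qubit
states, Dall'Arno, Buscemi, and Koshiba reduced it to a quadratic
assignment problem, which they solved for ten Platonic and Archimedean
solids~\cite{DBK22,DBK21}. Further ensembles are treated in
Refs.~\cite{Dal23,AND23}, and the latter also lets the referee choose
the prior. The tables of Ref.~\cite{DBK21} contain a regularity on
which that paper does not comment: each of the ten values exceeds
$1/2+N/3$, and does so by less than $0.022$. As we shall see, $1/3$ is
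the guesswork per state of the uniform distribution on the Bloch
sphere. All ten solids are thus harder to guess than the sphere in
which they are inscribed.

Accessible information behaves in the opposite way. Call an ensemble of
pure states \textit{balanced} if its average is the maximally mixed
state. Jozsa, Robb, and Wootters~\cite{JRW94} proved that no balanced
ensemble reveals less information than the Haar ensemble (see
Ref.~\cite{Dal15} for bounds on designs). This suggests a question
that, to our knowledge, has not been considered. By how much can a
balanced ensemble in dimension $d$ be harder to guess than the Haar
ensemble, and how many states does that take? Some constraint on the
average is needed, since otherwise the referee would use $N$ copies of
one state. The known entropic bounds are too coarse for this question.
The upper bound of Ref.~\cite[Theorem 3]{CCWF15} is $(1/2-o(1))N$,
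which is asymptotically the cost of not measuring at all, and the
bounds of Ref.~\cite{HKDW22} leave a factor $1+\ln N$ undetermined.

The Haar ensemble has guesswork $d/(4d-2)$ per state. We first show
that every $d$-design with finitely many equiprobable states is harder
to guess, which accounts for the tables. Our main result concerns all
balanced ensembles in large dimension: the Haar value per state can be
exceeded by $2^{-\Theta(d)}$ and no more, and $2^{\Theta(d)}$ states
are necessary and sufficient to exceed it. For a system of qubits, the
number of states needed is therefore doubly exponential in the number
of qubits. We do not determine the constants in the exponents. We prove
the result for equiprobable states in Section~\ref{sect:main}, return
to a single qubit in Section~\ref{sect:examples}, and allow arbitrary
priors in Section~\ref{sect:priors}.

\section{Formalization}
\label{sect:formal}

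Let $d\ge2$. We identify pure states with rank-one projectors on
$\mathbb{C}^d$, write $F(\phi,\psi):=\Tr[\phi\psi]$, and denote by
$\sigma$ the unitarily invariant (Haar) probability measure on pure
states. For any $\phi$, any $x\in[0,1]$, and any integer $k\ge0$,
\begin{align*}
  S(x)&:=\sigma\{\psi \mid F(\phi,\psi)>x\}=(1-x)^{d-1},\\
  \int F(\phi,\psi)^k\dd\sigma(\psi)&=\frac1{D_k},\qquad
  D_k:=\binom{d+k-1}{k}.
\end{align*}
A probability measure $\mu$ on pure states is a \textit{$k$-design} if
$\int\psi^{\otimes k}\dd\mu=\int\psi^{\otimes k}\dd\sigma$, and it is
\textit{balanced} if it is a $1$-design. Its frame potentials and their
deviations from the Haar values are
\begin{align*}
  \Phi_k:=\iint F^k\dd\mu\dd\mu,\qquad E_k:=\Phi_k-\frac1{D_k}.
\end{align*}
The number $E_k$ is the squared Hilbert--Schmidt norm of
$\int\psi^{\otimes k}\dd(\mu-\sigma)$.

An \textit{ensemble} consists of pure states $\psi_1,\dots,\psi_N$,
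with repetitions allowed, and of probabilities $p_1,\dots,p_N$. It is
called balanced, or a design, if $\mu:=\sum_ip_i\delta_{\psi_i}$ is.
Its \textit{minimum guesswork} is
\begin{align*}
  G_{\min}:=\min_{(\pi_{\mathbf n})}\sum_{\mathbf n}\sum_{i=1}^N
  i\,p_{\mathbf n(i)}\Tr\left[\pi_{\mathbf n}\psi_{\mathbf n(i)}\right],
\end{align*}
where $(\pi_{\mathbf n})$ ranges over measurements whose outcomes
$\mathbf n$ are orderings of $\{1,\dots,N\}$.

Refining a measurement cannot harm the player. We may therefore
optimize over rank-one measurements, which have effects
$d\,\phi\dd\nu(\phi)$ with $\nu$ balanced, and query in order of
decreasing posterior probability. For $y_1\ge\dots\ge y_N$ one has
$2\sum_iiy_i=\sum_iy_i+\sum_{i,j}\min\{y_i,y_j\}$. Taking for $y_i$ the
sorted values of $d\,p_iF(\phi,\psi_i)$, we obtain
\begin{align}
  \label{eq:G}
  G_{\min}&=\frac12+N\min_{\nu\text{ balanced}}\int J\dd\nu,\\
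  \label{eq:Jgeneral}
  J(\phi)&:=\frac d{2N}\sum_{i,j}
  \min\left\{p_iF(\phi,\psi_i),p_jF(\phi,\psi_j)\right\}.
\end{align}

Until Section~\ref{sect:priors} we assume $p_i=1/N$. Then
\begin{align}
  \label{eq:J}
  J(\phi)=\frac d2\iint\min\{F(\phi,\psi),F(\phi,\psi')\}\dd\mu\dd\mu
  =\frac d2\int_0^1S_\phi(x)^2\dd x,
\end{align}
where $S_\phi(x):=\mu\{\psi\mid F(\phi,\psi)>x\}$. We use
Eq.~\eqref{eq:J} to define $J$ for every probability measure $\mu$.
Unequal weights in $\mu$ then stand for multiplicities of states, and
not for a non-uniform prior. For $\mu=\sigma$ the function $J$ is
constant, with value
\begin{align*}
  \gamma_d:=\frac d{4d-2}.
\end{align*}
Since $J$ is weakly continuous in $\mu$, uniformly in $\phi$, this is
the limit of $G_{\min}/N$ along any sequence of ensembles that becomes
Haar distributed. We define the \textit{excess} per state by
\begin{align}
  \label{eq:excess}
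  \Delta:=\min_{\nu\text{ balanced}}\int J\dd\nu-\gamma_d,
  \quad\text{so that}\quad
  G_{\min}=\frac12+N(\gamma_d+\Delta).
\end{align}
For $N\ge d$, let $\Delta(d,N)$ be the largest excess of a balanced
ensemble of $N$ equiprobable pure states. Such ensembles exist: an
example is the \textit{harmonic frame}, whose state vectors are
$d^{-1/2}(e^{2\pi\mathrm{i}jk/N})_{k=0}^{d-1}$ for $j=1,\dots,N$.

\section{Main result}
\label{sect:main}

We start by expanding $J$ around the Haar measure. The expansion has a
nonnegative quadratic term, and a linear term that depends only on the
$d$-th moment of $\mu$. Let $a_k>0$ be defined by
$1-\sqrt{1-x}=\sum_{k\ge1}a_kx^k$, so that $\sum_ka_k=1$.

\begin{lmm}[Decomposition]
  \label{lmm:decomposition}
  For every probability measure $\mu$ one has $J=\gamma_d-L+Q$, where
  \begin{align*}
    L(\phi):=\int(1-F(\phi,\psi))^d\dd(\mu-\sigma)(\psi),\qquad
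    Q(\phi):=\frac d2\int_0^1(S_\phi-S)^2\dd x.
  \end{align*}
  Moreover, $\int L\dd\sigma=0$ and
  $\int Q\dd\sigma=\frac14\sum_ka_kE_k$.
\end{lmm}

The last identity is a form of Stolarsky's invariance
principle~\cite{Sto73}, which Skriganov~\cite{Skr20} extended to
projective spaces.

\begin{proof}
  Write $S_\phi^2=S^2+2S(S_\phi-S)+(S_\phi-S)^2$. Since
  $d\int_0^yS\dd x=1-(1-y)^d$, the middle term contributes $-L$ to
  Eq.~\eqref{eq:J}. Unitary invariance gives $\int L\dd\sigma=0$.

  Let $A\ne0$ be Hermitian with eigenvalues $a,-b,0,\dots,0$, where
  $a,b\ge0$. Generate $\phi$ by normalizing a complex Gaussian vector.
  With $X$ and $Y$ independent exponential variables of mean one,
  \begin{align}
    \label{eq:absolute}
    d\int|\Tr[\phi A]|\dd\sigma(\phi)=\E|aX-bY|=a+b-\frac{2ab}{a+b}.
  \end{align}
  For $A=\psi-\psi'$ one has $a=b=\sqrt{1-F(\psi,\psi')}$. Since
  $2\min\{y,y'\}=y+y'-|y-y'|$, it follows that
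  \begin{align*}
    \int J\dd\sigma=\frac14\iint\left(2-\sqrt{1-F}\right)\dd\mu\dd\mu
    =\frac14+\frac14\sum_ka_k\Phi_k.
  \end{align*}
  Subtracting the same identity for $\mu=\sigma$ completes the proof.
\end{proof}

\begin{thm}[Designs]
  \label{thm:designs}
  In any dimension $d\ge2$, a $d$-design supported on at most $K$
  states has $\Delta\ge d/(24(d-1)K^2)$. In particular, a $d$-design of
  $N$ equiprobable states has
  \begin{align*}
    G_{\min}\ge\frac12+\frac{Nd}{4d-2}+\frac d{24(d-1)N}.
  \end{align*}
\end{thm}

\begin{proof}
  Since $(1-F(\phi,\psi))^d=\Tr[(I-\phi)^{\otimes d}\psi^{\otimes d}]$,
  the function $L$ vanishes. Fix $\phi$, and let $q_1,\dots,q_K$ be the
  weights of the states in order of decreasing overlap with $\phi$. The
  function $S_\phi$ takes values in the set $\Lambda$ of partial sums
  $0,q_1,q_1+q_2,\dots,1$. Using $|S'|\le d-1$ and substituting
  $y=S(x)$, we get
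  \begin{align*}
    (d-1)\int_0^1(S_\phi-S)^2\dd x\ge\int_0^1\dist(y,\Lambda)^2\dd y
    =\frac1{12}\sum_jq_j^3\ge\frac1{12K^2}.
  \end{align*}
  Hence $Q(\phi)\ge d/(24(d-1)K^2)$ for every $\phi$.
\end{proof}

Our main result describes the size of this effect among all balanced
ensembles. From now on, $C$ and $c$ denote positive absolute constants
whose values may change from line to line.

\begin{thm}[Largest excess]
  \label{thm:main}
  There is an absolute constant $d_0$ such that the following hold for
  all $d\ge d_0$ and $N\ge d$.
  \begin{enumerate}
  \item[(i)] One has $\Delta(d,N)\le2^{-d/1000}$.
  \item[(ii)] If $N\ge2^{12d}$, then $\Delta(d,N)\ge2^{-8d}$.
  \item[(iii)] If $N\le2^{d/1000}$, and $\tau$ is the least integer
    with $D_\tau\ge2N$, then
    \begin{align*}
      -C\sqrt{\frac{d\ln N}N}\le\Delta(d,N)\le
      -\frac{2^{-20-6\tau}}{\sqrt N}.
    \end{align*}
  \end{enumerate}
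  The two lower bounds hold for all $d\ge2$, and are achieved by
  ensembles without repetitions.
\end{thm}

\begin{crl}
  If $d,N\to\infty$ with $\ln d=o(\ln N)$ and $\ln N=o(d)$, then the
  largest guesswork of a balanced ensemble of $N$ equiprobable pure
  states is
  \begin{align*}
    \frac12+\frac{Nd}{4d-2}-N^{1/2+o(1)}.
  \end{align*}
\end{crl}

\begin{proof}
  One has $D_s\ge d^s/s!\ge(d/s)^s$. Since $\ln N=o(d)$, this gives
  $\tau=o(d)$. Then $(d/(\tau-1))^{\tau-1}<2N$ gives $\tau=o(\ln N)$.
  Both bounds in (iii) are therefore $-N^{-1/2+o(1)}$.
\end{proof}

The idea behind the upper bounds is the following. As in
Ref.~\cite{JRW94}, the player may use the Haar measurement
$\nu=\sigma$. It costs $\int Q\dd\sigma$ above $\gamma_d$, which is
quadratic in $\mu-\sigma$. Tilting the measurement toward the outcomes
where $L$ is large gains an amount linear in $\mu-\sigma$. The
obstacle is that $L$ is exponentially insensitive to high moments. We
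show that, unless all the $E_k$ are exponentially small in $d$, a
moment of low enough order deviates for the gain to prevail.

We need some standard harmonic analysis~\cite{Hog82,Sze75}. The real
space $L^2(\sigma)$ is the orthogonal sum of spaces $H_l$, $l\ge0$,
whose elements lift to spherical harmonics of degree $2l$ on the unit
sphere of $\mathbb{C}^d$. We write $f_l$ for the component of $f$ in
$H_l$, and all norms refer to $\sigma$. The space $H_0\oplus H_1$
consists of the functions $\phi\mapsto\Tr[\phi A]$ with $A$ Hermitian.
Let $P_l(x)$ be the Jacobi polynomial $P_l^{(d-2,0)}(2x-1)$, rescaled
so that $P_l(1)=1$. The reproducing kernel of $H_l$ is
$(\dim H_l)P_l(F)$, where
\begin{align*}
  \dim H_l=\frac{2l+d-1}{d-1}\binom{d-2+l}{l}^2.
\end{align*}
In particular, the kernel $P_l(F)$ is positive semidefinite, and
\begin{align*}
  M_l:=\iint P_l(F)\dd\mu\dd\mu\ge0.
\end{align*}
By Rodrigues' formula, every polynomial $f$ satisfies
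\begin{align}
  \label{eq:rodrigues}
  \int_0^1fP_l\,(1-x)^{d-2}\dd x=\frac{(d-2)!}{(d-2+l)!}
  \int_0^1f^{(l)}\,x^l(1-x)^{d-2+l}\dd x.
\end{align}
Hence the coefficients in $x^k=\sum_{l=0}^kc_{k,l}P_l(x)$ are
nonnegative. They sum to one, and $c_{k,0}=1/D_k$. This and the leading
coefficient of $P_l$ give
\begin{align}
  \label{eq:EM}
  E_k=\sum_{l=1}^kc_{k,l}M_l,\qquad
  \frac1{c_{l,l}}=\prod_{j=0}^{l-1}\left(1+\frac l{d-1+j}\right).
\end{align}
We measure the distance of $\mu$ from $\sigma$ by the single parameter
\begin{align*}
  m:=\sup_{k\ge1}E_k.
\end{align*}

\begin{lmm}[A deviating moment]
  \label{lmm:moment}
  Let $\mu$ be balanced and supported on at most $N$ states. Then
  $1/N\le m\le1/d$. If $t$ is the least integer with $D_t\ge2/m$, then
  $M_l\ge m/2$ for some $l$ with $2\le l\le t$.
\end{lmm}

\begin{proof}
  The diagonal terms give $\Phi_k\ge1/N$, and $D_k\to\infty$, so
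  $m\ge1/N$. The sequence $\Phi_k$ is non-increasing, so
  $m\le\Phi_1=1/d$. For the same reason, every $k>t$ satisfies
  $E_k\le\Phi_t\le E_t+m/2$. Hence $\max_{k\le t}E_k\ge m/2$. By
  Eq.~\eqref{eq:EM}, $M_l\ge m/2$ for some $1\le l\le t$. Finally,
  $M_1=0$ because $\mu$ is balanced.
\end{proof}

\begin{lmm}[Spectrum of the linear term]
  \label{lmm:spectrum}
  One has $L=\sum_{l=1}^dL_l$ and $\|L_l\|_2^2=\beta_lM_l$, where
  \begin{align*}
    \beta_l:=\frac{(d-1)(2l+d-1)}{(2d-1)^2}
    \prod_{j=0}^{l-1}\left(\frac{d-j}{2d+j}\right)^2.
  \end{align*}
  Moreover, $\beta_l\le e^34^{-l}c_{l,l}$ for $1\le l\le d$, and
  $\beta_l\ge5^{-l-1}$ for $1\le l\le d/20$.
\end{lmm}

\begin{proof}
  Write $(1-x)^d=\sum_{l=0}^d\kappa_lP_l(x)$. For $l\ge1$ one has
  $L_l(\phi)=\kappa_l\int P_l(F(\phi,\psi))\dd\mu(\psi)$, so the
  reproducing property gives $\|L_l\|_2^2=\kappa_l^2M_l/\dim H_l$. By
  Eq.~\eqref{eq:rodrigues},
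  \begin{align*}
    \frac{\kappa_l}{\dim H_l}
    &=(d-1)\int_0^1(1-x)^dP_l(x)(1-x)^{d-2}\dd x\\
    &=(-1)^l\binom{d-2+l}{l}^{-1}\frac{d-1}{2d-1}
    \prod_{j=0}^{l-1}\frac{d-j}{2d+j},
  \end{align*}
  so $\kappa_l^2/\dim H_l=\beta_l$.

  For $l\le d$, the prefactor of $\beta_l$ is at most one, and the
  product is at most $4^{-l}e^{-l(l-1)/d}$. By Eq.~\eqref{eq:EM},
  $1/c_{l,l}\le e^{l^2/(d-1)}$. The upper bound follows from
  \begin{align*}
    \frac{l^2}{d-1}-\frac{l(l-1)}d=\frac{l^2}{d(d-1)}+\frac ld\le3.
  \end{align*}
  For $1\le l\le d/20$, the prefactor and each factor of the product
  are at least $(19/41)^2>1/5$.
\end{proof}

The next lemma turns fluctuations into a measurement. It bounds an
$L^1$ norm from below by means of two higher norms, a classical device
used in a related setting in Ref.~\cite{AE07}. We control the highest
norm by Beckner's hypercontractive inequality~\cite{Bec92}: on a sphere
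of any dimension with its normalized measure, spherical harmonics $Y_k$
of degree $k$ satisfy
\begin{align}
  \label{eq:beckner}
  \Big\|\sum_kY_k\Big\|_q^2\le\sum_k(q-1)^k\|Y_k\|_2^2
  \qquad(q\ge2).
\end{align}
The decay $4^{-l}$ in Lemma~\ref{lmm:spectrum} requires $q<3$, and we
take $q=8/3$.

\begin{lmm}[Tilting]
  \label{lmm:tilting}
  Let $f=\sum_{l=2}^df_l$ satisfy $\|f\|_2^2\ge b>0$ and
  $\sum_l(25/9)^l\|f_l\|_2^2\le B$. Then there is a function $w$ with
  $|w|\le1$, orthogonal to $H_0\oplus H_1$, such that
  $\int wf\dd\sigma\ge b^{5/2}/B^2$. The measure $(1+w)\sigma$ is a
  balanced probability measure.
\end{lmm}

\begin{proof}
  Let $g=f-A$ with $A\in H_0\oplus H_1$. The hypotheses imply
  $B/b\ge25/9$, so Eq.~\eqref{eq:beckner} gives
  \begin{align*}
    \|g\|_{8/3}^2\le\frac{25}9\|A\|_2^2+B
    \le\frac Bb\left(\|A\|_2^2+\|f\|_2^2\right)=\frac Bb\|g\|_2^2.
  \end{align*}
  By H\"older's inequality, $\|g\|_2^5\le\|g\|_1\|g\|_{8/3}^4$. Hence
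  $\|g\|_1\ge(b/B)^2\|g\|_2\ge b^{5/2}/B^2$. This bounds the $L^1$
  distance from $f$ to $H_0\oplus H_1$, and the Hahn--Banach theorem
  provides $w$. The density $1+w$ is nonnegative, and orthogonality to
  $H_0\oplus H_1$ means that $w$ changes neither the total mass nor
  the average state.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  \textit{Upper bounds.} Consider a balanced ensemble of $N$
  equiprobable states, with $m$ and $t$ as in Lemma~\ref{lmm:moment}.
  By Lemma~\ref{lmm:decomposition}, the choice $\nu=\sigma$ gives
  \begin{align}
    \label{eq:haarbound}
    \Delta\le\int Q\dd\sigma\le\frac m4.
  \end{align}
  We will show that, for all large $d$,
  \begin{align}
    \label{eq:key}
    m\ge2^{-d/1000}\quad\Longrightarrow\quad
    \Delta\le-2^{-20-6t}\sqrt m.
  \end{align}
  These two statements prove (i). Eq.~\eqref{eq:key} also proves the
  upper bound in (iii), because $m\ge1/N$ and hence $t\le\tau$.

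  Let $m\ge2^{-d/1000}$. For $s=\lfloor2^{-13}d\rfloor$ and large $d$
  one has $D_s\ge(d/s)^s\ge2^{13s}\ge2/m$, since $13/2^{13}>1/1000$.
  Hence $t\le2^{-13}d$. Define
  \begin{align}
    \label{eq:eta}
    \eta_d:=\max_{2\le l\le2^{-13}d}\frac{2^{12l}}{D_{l-1}}
    \le2^{12}\max_{1\le s\le2^{-13}d}\left(\frac{2^{12}s}d\right)^s.
  \end{align}
  Each term in the last maximum is at most $2^{-s}$ and tends to zero
  for fixed $s$, so $\eta_d\to0$ as $d\to\infty$. The minimality of $t$
  gives $m<2/D_{t-1}$, and therefore
  \begin{align}
    \label{eq:small}
    2^{12t}m\le2\eta_d.
  \end{align}

  By Lemmas~\ref{lmm:moment} and~\ref{lmm:spectrum}, $L_1=0$ and
  $\|L\|_2^2\ge5^{-t-1}m/2$. Since $c_{l,l}M_l\le E_l\le m$,
  Lemma~\ref{lmm:spectrum} also gives
  \begin{align}
    \label{eq:B}
    \sum_l\left(\frac{25}9\right)^l\|L_l\|_2^2
    \le e^3m\sum_{l\ge2}\left(\frac{25}{36}\right)^l\le32m.
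  \end{align}
  Apply Lemma~\ref{lmm:tilting} to $f=L$. As $5^{5/2}<2^6$, it yields
  $\int wL\dd\sigma\ge2^{-19-6t}\sqrt m$. Take $\nu=(1+w)\sigma$. Since
  $Q\ge0$ and $1+w\le2$,
  \begin{align*}
    \Delta\le2\int Q\dd\sigma-\int wL\dd\sigma
    \le\frac m2-2^{-19-6t}\sqrt m.
  \end{align*}
  By Eq.~\eqref{eq:small}, $m/2\le2^{-20-6t}\sqrt m$ as soon as
  $\eta_d\le2^{-39}$. This proves Eq.~\eqref{eq:key}.

  \textit{Lower bound in (ii).} Write $N=nd+n'$ with $n\ge0$ and
  $d\le n'<2d$. Both our constructions consist of $n+1$ blocks, namely
  $n$ orthonormal bases and one harmonic frame with $n'$ states. They
  are balanced however the blocks are rotated.

  Associate with each orthonormal basis the average of
  $\psi^{\otimes d}$ over its states. These operators form a compact
  subset of the unit-trace Hermitian operators on the symmetric
  subspace, an affine space of dimension $D_d^2-1$. Their Haar average
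  is $\int\psi^{\otimes d}\dd\sigma$. By Carath\'eodory's theorem, some
  mixture $\mu_0$ of at most $D_d^2$ bases, with weights $q_a$, is a
  $d$-design. Its support has at most
  \begin{align*}
    K:=dD_d^2=\frac d4\binom{2d}d^2\le\frac{16^d}{12}
  \end{align*}
  states, so its excess is at least $6\cdot2^{-8d}$ by
  Theorem~\ref{thm:designs}.

  Choose the $n$ bases of the ensemble so that the $a$-th basis of
  $\mu_0$ occurs at least $\lfloor nq_a\rfloor$ times. Its weight in
  the resulting measure $\mu$ is at least $q_a-3d/N$. Hence $\mu$ and
  $\mu_0$ differ by at most $3K/N$ on every set. Both are balanced, so
  both satisfy $\int_0^1S_\phi\dd x=1/d$. By Eq.~\eqref{eq:J}, their
  functions $J$ differ by at most $3K/N\le2^{-8d}/4$. Thus $\mu$ has
  excess at least $5\cdot2^{-8d}$. Small generic rotations of the
  blocks remove the repetitions and keep the excess above $2^{-8d}$.

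  \textit{Lower bound in (iii).} We use concentration and a net, as in
  Ref.~\cite{HLSW04}. Rotate the blocks by independent Haar unitaries;
  almost surely there are no repetitions. For a block of $k<2d$ unit
  vectors $z_j$, let $f(y):=\sum_j(1-|\langle y|z_j\rangle|^2)^d$ on
  the unit sphere. Since $\sum_j|z_j\rangle\langle z_j|=(k/d)I$, the
  Cauchy--Schwarz inequality gives
  \begin{align*}
    |f(y)-f(y')|\le d\sum_j|\langle y-y'|z_j\rangle|
    \left(|\langle y|z_j\rangle|+|\langle y'|z_j\rangle|\right)
    \le2k|y-y'|.
  \end{align*}
  A $\lambda$-Lipschitz function of a uniform unit vector in
  $\mathbb{C}^d$ satisfies $\E e^{s(f-\E f)}\le e^{Cs^2\lambda^2/d}$
  for all real $s$~\cite{Led01}. For fixed $\phi$, the variable
  $NL(\phi)$ is a sum of at most $N/d$ independent terms $f-\E f$ with
  $\lambda\le4d$. Hence
  $\Pr[L(\phi)>\epsilon]\le e^{-cN\epsilon^2}$. The function $L$ is
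  $2$-Lipschitz, and the sphere has a $(1/N)$-net with at most
  $(3N)^{2d}$ points. By the union bound,
  $\max L\le C\sqrt{d\ln N/N}$ with positive probability. Finally,
  $\Delta\ge-\max L$ because $Q\ge0$.
\end{proof}

Eq.~\eqref{eq:key} is also a partial converse to
Theorem~\ref{thm:designs}. For $d\ge d_0$, a balanced ensemble of
equiprobable states with $\Delta\ge0$ must be an approximate design, in
the sense that $E_k<2^{-d/1000}$ for every $k$. We have not optimized
the constants, and the proof gives a very large $d_0$. In every
dimension, Eq.~\eqref{eq:haarbound} gives $\Delta(d,N)\le1/(4d)$.

\section{Explicit examples}
\label{sect:examples}

We now take $d=2$, so that $\gamma_2=1/3$. The symmetry group of each
solid in Ref.~\cite{DBK21} acts irreducibly on $\mathbb{R}^3$, so each
is a $2$-design. Table~\ref{tab:solids} compares
Theorem~\ref{thm:designs} with the values found there by exhaustive
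search. The bound is within $0.007$ of all of them.

\begin{table}[h!]
  \begin{center}
    \caption{The lower bound $1/2+N/3+1/(12N)$ of
      Theorem~\ref{thm:designs} and the values of Ref.~\cite{DBK21},
      both rounded to four decimals.}
    \label{tab:solids}
    \begin{tabular}{|l|c|c|c|}
      \hline
      Ensemble & $N$ & Lower bound & $G_{\min}$\\
      \hline
      Tetrahedron & $4$ & $1.8542$ & $1.8545$\\
      Octahedron & $6$ & $2.5139$ & $2.5140$\\
      Cube & $8$ & $3.1771$ & $3.1771$\\
      Truncated tetrahedron & $12$ & $4.5069$ & $4.5070$\\
      Icosahedron & $12$ & $4.5069$ & $4.5081$\\
      Cuboctahedron & $12$ & $4.5069$ & $4.5104$\\
      Dodecahedron & $20$ & $7.1708$ & $7.1741$\\
      Rhombicuboctahedron & $24$ & $8.5035$ & $8.5059$\\
      Truncated cube & $24$ & $8.5035$ & $8.5062$\\
      Truncated octahedron & $24$ & $8.5035$ & $8.5096$\\
      \hline
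    \end{tabular}
  \end{center}
\end{table}

The largest excess in the table belongs to the tetrahedron, whose
guesswork is $5/2-\sqrt{15}/6$~\cite{DBK22}. No balanced ensemble of
equiprobable qubit states has more than $2.6$ times its excess.

\begin{thm}[Qubit]
  \label{thm:qubit}
  One has
  \begin{align*}
    0.0052<\frac16-\frac{\sqrt{15}}{24}\le\sup_N\Delta(2,N)
    \le\frac16-\frac{\sqrt6}{16}<0.0136.
  \end{align*}
  Among balanced ensembles of equiprobable pure qubit states with at
  most four distinct states, the excess is maximized exactly by regular
  tetrahedra with equal multiplicities. With at most three distinct
  states the excess is negative.
\end{thm}

\begin{proof}
  Let $v$ and $v'$ be independent Bloch vectors with law $\mu$, so that
  $\E v=0$, and let $\xi:=v-v'$. If $\phi$ has Bloch vector $u$, then
  $J(\phi)=1/2-\E|u\cdot\xi|/4$. Since the uniform measure on $\pm u$
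  is balanced,
  \begin{align*}
    \Delta=\frac16-\frac h4,\qquad h:=\max_{|u|=1}\E|u\cdot\xi|.
  \end{align*}
  The tetrahedron has $h=\sqrt{15}/6$, which gives the lower bound.

  For the upper bound, choose coordinates in which $\E[vv^T]$ is
  diagonal, with entries $\lambda_1\ge\lambda_2\ge\lambda_3$ summing to
  one. Average over $u$ with density $3u_1^2$ with respect to the
  uniform measure. The average of $|u\cdot\xi|$ is
  $\frac38(|\xi|+\xi_1^2/|\xi|)$, with $0/0:=0$. Hence
  \begin{align*}
    h\ge\frac38(2T_1+T_2+T_3),\qquad T_j:=\E\frac{\xi_j^2}{|\xi|}.
  \end{align*}
  From $|\xi|^2=2-2v\cdot v'$ and $\E v=0$ we get
  $\E\xi_j^2=2\lambda_j$ and
  $\E[\xi_j^2|\xi|^2]=4\lambda_j+4\lambda_j^2$. H\"older's inequality
  reads $(\E\xi_j^2)^3\le T_j^2\,\E[\xi_j^2|\xi|^2]$, so
  $T_j\ge f(\lambda_j)$ with $f(\lambda):=\lambda\sqrt{2/(1+\lambda)}$.
  The function $f$ is concave. Therefore
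  $2f(\lambda_1)+f(\lambda_2)+f(\lambda_3)$ is minimized at one of the
  extreme points $(1,0,0)$, $(\frac12,\frac12,0)$,
  $(\frac13,\frac13,\frac13)$, where it equals $2$, $\sqrt3$,
  $4/\sqrt6$. Thus $h\ge\sqrt6/4$.

  Suppose now that $\mu$ has $K$ atoms $v_i$ with weights $q_i$, and
  let $s:=\sum_iq_i^2\ge1/K$. Order the atoms uniformly at random, and
  let $\epsilon_{ij}=1$ if $i$ precedes $j$ and $\epsilon_{ij}=-1$
  otherwise. Put $y_{ij}:=q_iq_j(v_i-v_j)$ and
  $z:=\sum_{i<j}\epsilon_{ij}y_{ij}$, so that $h\ge2|z|$ for every
  ordering. Signs of disjoint pairs are independent, and
  $\E[\epsilon_{ij}\epsilon_{ik}]=1/3$ for distinct $i,j,k$. Since
  $\sum_jy_{ij}=q_iv_i$,
  \begin{align*}
    3\,\E|z|^2=\sum_i\Big|\sum_jy_{ij}\Big|^2+\sum_{i<j}|y_{ij}|^2
    =s+s^2-\Big|\sum_iq_i^2v_i\Big|^2.
  \end{align*}
  The last vector equals $\sum_iq_i(q_i-1/K)v_i$, and its squared norm
  is at most $s(s-1/K)$ by the Cauchy--Schwarz inequality. Hence
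  \begin{align*}
    h^2\ge\frac43\left(1+\frac1K\right)s\ge\frac{4(K+1)}{3K^2}.
  \end{align*}
  This gives $h>2/3$ for $K\le3$, and $h\ge\sqrt{15}/6$ for $K=4$.

  Equality for $K=4$ forces $q_i=1/4$, and forces $|z|$ to be the same
  for all orderings. The ordering $(i,j,k,l)$ has
  $16z=3(v_i-v_l)+(v_j-v_k)$. Exchanging $j$ and $k$ shows that
  $(v_i-v_l)\cdot(v_j-v_k)=0$. Four unit vectors with zero sum satisfy
  $v_i\cdot v_j=v_k\cdot v_l$, so this means
  $v_i\cdot v_j=v_i\cdot v_k$. Hence the tetrahedron is regular.
\end{proof}

\section{Arbitrary priors}
\label{sect:priors}

A referee might hope to do better by choosing the prior together with
the states, while keeping the average state maximally mixed. In this
section we show that the two exponential bounds survive. Here $J$ is
given by Eq.~\eqref{eq:Jgeneral} and $\Delta$ by
Eq.~\eqref{eq:excess}.

\begin{thm}[Arbitrary priors]
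  \label{thm:priors}
  For all sufficiently large $d$, every balanced ensemble of $N$ pure
  states, with any prior, has $\Delta\le2^{-d/1000}$. If
  $N\le2^{d/1000}$, it has $\Delta<0$.
\end{thm}

\begin{proof}
  Let $L$, $\Phi_k$, $M_l$, $m$, and $t$ be those of the balanced
  measure $\mu=\sum_ip_i\delta_{\psi_i}$. Put $r_i:=Np_i$. In this
  proof $\E$ averages over uniformly distributed indices, and
  $(r,\psi)$, $(r',\psi')$ belong to two independent indices. Thus
  $\E r=1$ and $\Phi_k=\E[rr'F(\psi,\psi')^k]$. We measure the
  non-uniformity of the prior by
  \begin{align*}
    \omega:=1-(\E\sqrt r)^2,\quad\text{which satisfies}\quad
    \E(\sqrt r-1)^2\le2\omega.
  \end{align*}

  \textit{Step 1: the Haar measurement.} Write $F=F(\psi,\psi')$ and
  $z=\sqrt{rr'}$. Apply Eq.~\eqref{eq:absolute} to $A=r\psi-r'\psi'$,
  for which $a-b=r-r'$ and $ab=z^2(1-F)$. With $y:=a+b$ we get
  \begin{align*}
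    2d\int\min\{rF(\phi,\psi),r'F(\phi,\psi')\}\dd\sigma(\phi)
    =\sqrt{y^2+4z^2F}-y+\frac{2z^2(1-F)}y.
  \end{align*}
  The right-hand side is non-increasing in $y$, and
  $y\ge2z\sqrt{1-F}$. It is therefore at most $z(2-\sqrt{1-F})$, with
  degenerate cases following by continuity. Consider the positive
  semidefinite kernel
  \begin{align*}
    W:=\frac{2-\sqrt{1-F}}4-\gamma_d
    =\frac14\sum_ka_k\left(F^k-\frac1{D_k}\right),
  \end{align*}
  and the seminorm $\|g\|_W^2:=\E[gg'W]$ on functions of the index. We
  have shown that $\int J\dd\sigma\le\gamma_d(1-\omega)+\|\sqrt r\|_W^2$.

  Now $\|r\|_W^2=\frac14\sum_ka_kE_k\le m/4$. Moreover,
  $-1/d\le4W\le F$, so $16W^2\le F+1/d$ and $\E[rr'W^2]\le1/(8d)$. By
  the Cauchy--Schwarz inequality,
  \begin{align*}
    \|\sqrt r-r\|_W^2\le\E(1-\sqrt r)^2\,\sqrt{\E[rr'W^2]}
    \le\frac\omega{\sqrt{2d}}.
  \end{align*}
  Hence $\|\sqrt r\|_W^2\le m/2+\omega\sqrt{2/d}$. Since
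  $\gamma_d\ge1/4$, for $d\ge128$ we obtain
  \begin{align}
    \label{eq:priormean}
    \Delta\le\int J\dd\sigma-\gamma_d\le\frac m2-\frac\omega8.
  \end{align}
  As $m\ge1/N$, it remains to prove that $\Delta<0$ whenever
  $m\ge2^{-d/1000}$ and $\omega\le4m$. We assume both from now on. As
  before, $t\le2^{-13}d$ and Eq.~\eqref{eq:small} holds.

  \textit{Step 2: the cost of tilting.} Repeat the expansion of
  Lemma~\ref{lmm:decomposition} with the tail function of
  $rF(\phi,\psi)$ in place of $S_\phi$, extending $S$ by zero to $x>1$.
  This gives $J=\gamma_d-\tilde L+\tilde Q$, where $\tilde Q\ge0$ and
  \begin{align*}
    \tilde L(\phi):=\E(1-rF(\phi,\psi))_+^d-\ell(1),\qquad
    \ell(r):=\int(1-rF(\phi,\psi))_+^d\dd\sigma(\phi).
  \end{align*}
  The first two Haar moments of $F$ give $-1\le\ell'\le0$ and
  $0\le\ell''\le2$. Since $\E r=1$,
  \begin{align*}
    \int\tilde L\dd\sigma=\E[\ell(r)-\ell(1)-\ell'(1)(r-1)]
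    \le\E\min\{(r-1)^2,|r-1|\}\le C\omega.
  \end{align*}
  Hence every $w$ with $|w|\le1$ and orthogonal to $H_0\oplus H_1$
  satisfies
  \begin{align}
    \label{eq:priortilt}
    \Delta\le2\int(J-\gamma_d)\dd\sigma+\int\tilde L\dd\sigma
    -\int w\tilde L\dd\sigma\le Cm-\int w\tilde L\dd\sigma.
  \end{align}

  \textit{Step 3: comparison of the linear terms.} Let $\chi$ be the
  indicator of $|r-1|\le1/15$, and let
  \begin{align*}
    R(\phi):=\E\left[\chi\left((1-rF(\phi,\psi))^d
    -r(1-F(\phi,\psi))^d\right)\right].
  \end{align*}
  Where $\chi=0$ one has $1+r\le C(\sqrt r-1)^2$. Where $\chi=1$,
  dropping the positive part in $\tilde L$ costs at most
  $|r-1|^d\le C(\sqrt r-1)^2$. Hence, pointwise,
  \begin{align}
    \label{eq:remainder}
    |\tilde L-L-R|\le C\omega\le Cm.
  \end{align}
  By Eq.~\eqref{eq:rodrigues}, the coefficient of $P_l$ in $(1-rx)^d$
  is $\kappa_l\theta_l(r)$, where
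  \begin{align*}
    \theta_l(r):=
    \frac{r^l\int_0^1(1-rx)^{d-l}x^l(1-x)^{d-2+l}\dd x}
         {\int_0^1x^l(1-x)^{2d-2}\dd x}.
  \end{align*}
  For complex $r$ with $|r-1|\le1/15$, both $|1-rx|$ and $1-x$ are at
  most $1-14x/15$. Rescaling $x$ gives
  $|\theta_l(r)|\le\frac{15}{14}(8/7)^l$. Since $\theta_l(r)-r$
  vanishes at $r=1$, the Schwarz lemma shows that
  $g_l:=\chi\cdot(\theta_l(r)-r)$ satisfies
  $|g_l|\le C(8/7)^l\chi|r-1|$. Thus $\E g_l^2\le C(8/7)^{2l}m$.

  The kernel $F^l-c_{l,l}P_l(F)$ is positive semidefinite. Using this,
  then Lemma~\ref{lmm:spectrum}, the Cauchy--Schwarz inequality, and
  $\chi\le\frac{15}{14}r$, we get for $2\le l\le d$
  \begin{align}
    \label{eq:R}
    \|R_l\|_2^2=\beta_l\,\E[g_lg_l'P_l(F)]
    \le\frac{\beta_l}{c_{l,l}}\E[g_lg_l'F^l]
    \le C\left(\frac{16}{49}\right)^lm\sqrt{\Phi_{2l}}.
  \end{align}

  \textit{Step 4: the gain.} Let $f:=\sum_{l=2}^d(L_l+R_l)$. Since
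  $\frac{25}9\cdot\frac{16}{49}<1$, Eqs.~\eqref{eq:B} and~\eqref{eq:R}
  give $\sum_l(25/9)^l\|f_l\|_2^2\le Cm$. Let $l\le t$ be the degree
  provided by Lemma~\ref{lmm:moment}, so that
  $\|L_l\|_2^2\ge5^{-l-1}m/2$. By Eq.~\eqref{eq:eta},
  \begin{align*}
    \Phi_{2l}\le m+\frac1{D_{2l}}\le\frac3{D_{l-1}}\le3\eta_d2^{-12l}.
  \end{align*}
  For large $d$, Eq.~\eqref{eq:R} then gives
  $\|R_l\|_2\le\|L_l\|_2/2$, so $\|f\|_2^2\ge5^{-t-1}m/8$.
  Lemma~\ref{lmm:tilting} and Eqs.~\eqref{eq:priortilt}
  and~\eqref{eq:remainder} now yield
  \begin{align*}
    \Delta\le Cm-c\,2^{-6t}\sqrt m.
  \end{align*}
  By Eq.~\eqref{eq:small}, this is negative for large $d$.
\end{proof}

\section{Conclusion}

Among the pure-state decompositions of the maximally mixed state, the
Haar ensemble is the least informative, but in no dimension $d\ge2$ is
it the hardest to guess: every finite $d$-design of equiprobable states
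is harder. In large dimension the best margin per state is
$2^{-\Theta(d)}$, and obtaining any margin takes $2^{\Theta(d)}$
states, even if the referee also chooses the prior.

Three questions remain. The constants in the two exponents are
undetermined. For $N$ polynomial in $d$, the bounds in
Theorem~\ref{thm:main}(iii) differ by a factor of order
$\sqrt{d\ln d}$. Finally, we do not know whether the tetrahedron has
the largest excess among all balanced ensembles of equiprobable pure
qubit states.

\end{document}
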